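# Manipulation Testing on Rough Boundaries: The Exact Worst-Case Size of Relabeling Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bugni, Crippa, and Restrepo (2026) test for manipulation in boundary discontinuity designs by projecting the $q$ closest observations onto the boundary and treating their sides as fair coin flips. They assume that the boundary is $C^{\max\{2,d-1\}}$ outside a closed null set. We determine how far this can be relaxed, keeping $q$ fixed and retaining their other assumptions. The worst asymptotic size of a level-$\alpha$ test calibrated in this way is exactly $E[\min\{1,2^N\alpha\}]$. Here $N\sim\mathrm{Bin}(q,\theta)$, and $\theta$ is the density-weighted share of the boundary that cannot be touched by a ball from both sides. There is a boundary of class $C^{1,\beta}$ for every $\beta<1$ on which the projection of an observation determines its side. The test based on exact $k$-means nevertheless needs no smoothness assumption when $d\ge3$, while for $d=2$ its randomized version can slightly over-reject. Adding Gaussian noise of scale $h_n$ to the projections makes all these tests valid on all admissible boundaries if and only if $\liminf nh_n>0$.

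## 1 Introduction

This paper finds the geometric condition that is necessary and sufficient for the random-labeling approach to manipulation testing in boundary discontinuity designs (BDDs). In a BDD, a known boundary $\mathcal B\subset\mathbb R^d$ separates treated from control units. Following McCrary (2008), researchers look for manipulation by asking whether the density of the running variable jumps across $\mathcal B$.

Bugni, Crippa, and Restrepo (2026), henceforth BCR, propose a test that requires no density estimation. It keeps the $q$ observations nearest to $\mathcal B$, clusters their projections by $k$-means, and compares the imbalance within clusters with that of fair coin flips. Its justification is that the side of a selected observation is asymptotically independent of its projection. The December 2026 revision of BCR states validity for any measurable clustering rule and any measurable statistic. We refer to tests calibrated in this way as *relabeling tests*.

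The proof in BCR uses tubular neighborhoods and the Morse–Sard theorem. It therefore requires $\mathcal B$ to be $C^{\max\{2,d-1\}}$ outside a closed null set. One might expect a tangent plane to be enough, since a tangent plane already splits small balls evenly. We show that it is not. On a rough boundary, observations from above project onto crests and observations from below project onto troughs. The two sets of projections have the same weak limit, and yet they can be disjoint.

We obtain four results. All of them hold $q$ fixed and retain the other assumptions of BCR.

1. **Worst-case size.** Let $\theta$ be the density-weighted share of boundary points that are not touched by a ball from both sides. The largest null rejection probability of a relabeling test converges to $E[\min\{1,2^N\alpha\}]$, where $N\sim\mathrm{Bin}(q,\theta)$. One test, which does not depend on $n$, attains this limit. Hence all relabeling tests are valid if and only if $\theta=0$.

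2. **Smoothness thresholds.** For boundaries that are Lipschitz graphs, $C^{1,1}$ regularity implies $\theta=0$ in every dimension, whereas $C^{1,\beta}$ regularity for all $\beta<1$ allows $\theta=1$. For $p>1$, $W^{2,p}$ regularity suffices if and only if $p>(d-1)/2$.

3. **The $k$-means test.** When the clusters minimize the $k$-means objective, the smoothness assumption can be deleted from BCR's validity theorem if and only if $d\ge3$. The planar counterexample uses the randomized test with $q=6$, and its excess rejection probability is very small.

4. **Added noise.** Gaussian noise of scale $h_n$ added to the projections restores the validity of all relabeling tests on all admissible boundaries if and only if $\liminf nh_n>0$. For $C^{1,\beta}$ graphs with $0<\beta<1$, the exact condition is $n^{1/(1-\beta)}h_n\to\infty$.

Section 1.1 discusses earlier work. Section 2 describes the tests, Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs, Appendix B the results we quote, and Appendix C the planar counterexample. Numbered references to BCR are to the version of August 31, 2026.

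### 1.1 Related Literature

The closest paper is BCR, which extends the scalar test of Bugni and Canay (2021) and gives sufficient conditions for validity. Crippa (2025) and Samiahulin (2026) propose multivariate manipulation tests based on density estimation. Bugni, Canay, and Kim (2026) give approximation rates for observations selected by proximity to a point. Cattaneo, Titiunik, and Yu (2025) show that irregular boundaries limit the accuracy of distance-based estimators. We know of no earlier necessary condition, or size formula, for tests that condition on projected locations.

The geometric ingredients have a longer history. Ambrosio, Colesanti, and Villa (2008) show that thin one-sided neighborhoods recover surface measure without smoothness, and the weak limit in Lemma A.1 is essentially their result. Khmaladze and Weil (2008) study observations near the boundary of a convex body through their projections. Khmaladze and Weil (2014) extend the underlying calculus to more general sets, using the Steiner formula of Hug, Last, and Weil (2004). The sufficiency of $\theta=0$ is in the spirit of that work. The Lipschitz estimate for normals in Lemma A.2 is a standard device from the theory of positive reach (Federer, 1959).

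The existence of boundaries with $\theta=1$ is also known. Menne and Santilli (2019) prove that the points touched by a ball form a second-order rectifiable set, and Kohn's (1977) example yields a $C^1$ hypersurface that meets every $C^2$ hypersurface in a null set. Our examples for Theorem 3.2 use classical lacunary-series and capacity constructions. Our contribution is to determine what such boundaries do to the joint law of projections and sides, and thus to inference. There is a parallel with Bishop, Carleson, Garnett, and Jones (1989), where tangent points determine whether the harmonic measures on the two sides of a curve are mutually singular.

## 2 The Tests

### 2.1 Setup

Let $d\ge2$ and $m=d-1$. The assignment rule is a Borel function $T:\mathbb R^d\to\{0,1\}$, and $\mathcal B\ne\emptyset$ is the topological boundary of $\{T=1\}$. The two *sides* are the open sets $\Omega_t=\{T=t\}\setminus\mathcal B$. Write $D(z)=\operatorname{dist}(z,\mathcal B)$, and let $B(z)$ be a measurably chosen nearest point of $\mathcal B$. We use $\mathcal L$ for Lebesgue measure, $\mathcal H$ for $m$-dimensional Hausdorff measure, and $U(x,s)$ for the open ball with center $x$ and radius $s$.

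A *graph design* has $T(x,y)=\mathbf 1\{y\ge\gamma(x)\}$ for a Lipschitz function $\gamma:\mathbb R^m\to\mathbb R$.

**Running Example.** *Consider the graph design with*
$$\gamma(x)=\sum_{j\ge1}j\,4^{-j}\cos(2^jx_1).\tag{2.1}$$
*Since $\sum_j j2^{-j(1-\beta)}<\infty$, the gradient of $\gamma$ is $\beta$-Hölder for every $\beta<1$.*

### 2.2 Testing procedure

Let $Z_1,\dots,Z_n$ be i.i.d. copies of $Z$, and fix $q\in\mathbb N$ and $\alpha\in(0,1)$. The BCR test has three steps.

**Step 1: Selection.** Keep the $q$ observations with the smallest $D(Z_i)$, in sample order. Let $\tilde B=(\tilde B_i)_{i\le q}$ be their projections and $\tilde T=(\tilde T_i)_{i\le q}$ their values of $T$.

**Step 2: Clustering.** For each $k$ in a nonempty set $\mathcal K\subseteq\{1,\dots,q\}$, choose a partition $\pi$ of $\{1,\dots,q\}$ into $k$ nonempty clusters that minimizes $W_\pi(\tilde B)$, where
$$W_\pi(b)=\sum_{C\in\pi}\frac1{|C|}\sum_{\substack{i,j\in C\\ i<j}}|b_i-b_j|^2=\sum_i|b_i|^2-\sum_{C\in\pi}\frac1{|C|}\Big|\sum_{i\in C}b_i\Big|^2.\tag{2.2}$$
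Ties are broken by any measurable rule based on $\tilde B$ and independent randomness. The default is $\mathcal K=\{1,\dots,q\}$.

**Step 3: Testing.** Taking the maximum over all clusters from Step 2, compute
$$S=\max_C\ |C|^{-1/2}\Big|\sum_{i\in C}(\tilde T_i-1/2)\Big|.\tag{2.3}$$
The critical value is the $1-\alpha$ quantile of $S$ when the clusters are held fixed and $\tilde T$ is uniform on $\{0,1\}^q$. The non-randomized test $\phi_n^{\rm nr}$ rejects when $S$ exceeds this value. The randomized test $\phi_n^{\rm r}$ also rejects at equality, with the probability that makes the level under uniform labels exactly $\alpha$.

More generally, a **relabeling test** is a Borel function $\psi:(\mathbb R^d)^q\times\{0,1\}^q\to[0,1]$, interpreted as a rejection probability, such that
$$2^{-q}\sum_{t\in\{0,1\}^q}\psi(b,t)\le\alpha\quad\text{for every }b.\tag{2.4}$$
Let $\Psi$ be the class of these tests. It contains the tests obtained from Steps 2 and 3 with any measurable clustering rule and any measurable statistic. We call $\psi$ *exact* if (2.4) always holds with equality.

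## 3 Assumptions and main results

### 3.1 Assumptions

We keep the labels of BCR's Assumption 3.1, omit its part (d), and include the null hypothesis in part (a).

**Assumption 3.1.**

- **(a)** For some $\delta>0$, the law of $Z$ has a bounded density $f$ on $\{D\le\delta\}$. The density is continuous at every point of $\mathcal B$ and positive at some point of $\mathcal B$.
- **(b)** $\mathcal H(\mathcal B)>0$, and bounded subsets of $\mathcal B$ have finite $\mathcal H$-measure.
- **(c)** There are $\kappa,\bar s>0$ such that $\mathcal L(\Omega_t\cap U(b,s))\ge\kappa s^d$ for all $b\in\mathcal B$, $s<\bar s$, and $t\in\{0,1\}$.
- **(e)** $\int_{\mathcal B}f\,d\mathcal H<\infty$, and $\lim_{R\to\infty}\limsup_{u\downarrow0}u^{-1}P(D(Z)\le u,\ |Z|>R)=0$.

The omitted condition is the following.

- **(d)** Outside a closed $\mathcal H$-null set, $\mathcal B$ is an embedded $C^{\max\{2,d-1\}}$ hypersurface.

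Define $\sigma(A)=\int_{A\cap\mathcal B}f\,d\mathcal H$. By (a), (e), and Fact B.1, $0<\sigma(\mathcal B)<\infty$. Let $\mu=\sigma/\sigma(\mathcal B)$.

For $b\in\mathcal B$, the *touching radius* on side $t$ is
$$r_t(b)=\sup\{s>0:\ U(z,s)\subseteq\Omega_t\text{ for some }z\text{ with }|z-b|=s\},$$
with $\sup\emptyset=0$. Taking limits of balls shows that, for $0<s<\infty$, the set $\{r_t\ge s\}$ is closed and each of its points is touched by a ball of radius exactly $s$. Define
$$r=\min\{r_0,r_1\},\qquad g=\mathbf 1\{r_1>r_0\},\qquad\theta=\mu(r=0).$$
Thus $g(b)$ names the side from which the larger ball touches $b$. Under (c) and (d), $r>0$ at every regular point, so $\theta=0$.

Call a point $z\notin\mathcal B$ *paired* if $D(z)\le r(B(z))$, and *unpaired* otherwise. The ball $U(z,D(z))$ lies in $\Omega_{T(z)}$ and touches $B(z)$, so $r_{T(z)}(B(z))\ge D(z)$. Consequently,
$$T(z)=g(B(z))\quad\text{for every unpaired }z.\tag{3.1}$$

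**Running Example.** *Every graph design satisfies (b) and (c). If $\gamma$ is bounded and $Z$ is standard normal, then (a) and (e) hold as well. The design (2.1) with a normal running variable therefore satisfies Assumption 3.1.*

### 3.2 Properties of the tests

Our main result shows that $\theta$ alone determines how badly relabeling can fail.

**Theorem 3.1 (Worst-case size).** *Let Assumption 3.1 hold, and let $N\sim\mathrm{Bin}(q,\theta)$.*

*(a) We have*
$$\lim_{n\to\infty}\ \sup_{\psi\in\Psi}E[\psi(\tilde B,\tilde T)]=E[\min\{1,2^N\alpha\}].$$
*The limit is attained by an exact test that depends on neither $n$ nor $f$. In particular, all relabeling tests are asymptotically valid if and only if $\theta=0$. In that case, the rejection probability of every exact test converges to $\alpha$.*

*(b) Consider the non-randomized test based on (2.3) with the clusters $\{i:g(\tilde B_i)=0\}$ and $\{i:g(\tilde B_i)=1\}$, omitting either if it is empty. Let $p_{n,q}$ be its rejection probability. If $\theta>0$, then $\lim_{q\to\infty}\liminf_{n\to\infty}p_{n,q}=1$. If $\theta=1$, then $\lim_{n\to\infty}p_{n,q}=1$ whenever $\lceil q/2\rceil\ge\log_2(4/\alpha)$.*

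In the limit, a selected observation is paired with probability $1-\theta$, and its side is then a fair coin. Otherwise, its side can be read from its projection by (3.1). Each observation of the second kind allows the rejection probability to double. For example, with $q=100$ and $\alpha=5\%$, a share $\theta=1\%$ raises the worst-case size to about $13\%$.

The next result translates the condition $\theta=0$ into familiar smoothness classes.

**Theorem 3.2 (Smoothness thresholds).** *Consider graph designs that satisfy Assumption 3.1, and let $1<p<\infty$.*

*(a) If $\gamma\in W^{2,p}_{\rm loc}$ and $p>(d-1)/2$, then $\theta=0$. In particular, $\theta=0$ if $\nabla\gamma$ is locally Lipschitz.*

*(b) For the function in (2.1), $r\equiv0$. Hence $\theta=1$, and $T(z)=g(B(z))$ for every $z\notin\mathcal B$.*

*(c) If $p\le(d-1)/2$, there is a bounded Lipschitz function $\gamma\in C^1\cap W^{2,p}_{\rm loc}$ with $\theta=1$.*

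**Running Example.** *The normal density is smooth, so there is no manipulation. Yet at the 5% level, and for every $q\ge13$, the two-cluster test in Theorem 3.1(b) rejects with probability tending to one.*

Clusters formed by $k$-means are usually insensitive to the small displacements that reveal the side. They are sensitive to them only at ties in (2.2), and whether ties occur depends on the dimension.

**Theorem 3.3 (The $k$-means test).**

*(a) Let Assumption 3.1 hold. Suppose that $d\ge3$, or that $\theta=0$, or that $d=2$ and no two perpendicular lines both have positive $\mu$-measure. Then, for all $q$, $\mathcal K$, and $\alpha$,*
$$\lim_{n\to\infty}E[\phi_n^{\rm r}]=\alpha\qquad\text{and}\qquad\limsup_{n\to\infty}E[\phi_n^{\rm nr}]\le\alpha.$$

*(b) For $d=2$, there is a design that satisfies Assumption 3.1 and has $\limsup_nE[\phi_n^{\rm r}]>\alpha$ for $q=6$, the default $\mathcal K$, every $\alpha\in(1/32,7/16)$, and every tie-breaking rule. Its boundary is the union of a line and a graph that is $C^{1,\beta}$ for all $\beta<1$.*

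Finally, we ask how much the projections must be blurred to hide the side from every test. For a deterministic sequence $h_n>0$, let $\tilde B_i^h=\tilde B_i+h_n\xi_i$, where the $\xi_i$ are i.i.d. standard normal vectors independent of the data. Define
$$\alpha_n=\sup_{\psi\in\Psi}E[\psi(\tilde B^h,\tilde T)].$$
By (2.4), we always have $\alpha\le\alpha_n\le\bar\alpha:=\min\{1,2^q\alpha\}$.

**Theorem 3.4 (Added noise).** *All designs below are understood to satisfy Assumption 3.1.*

*(a) If $\liminf nh_n>0$, then $\alpha_n\to\alpha$ for every design. Otherwise, there is a $C^1$ graph design with $\limsup\alpha_n=\bar\alpha$.*

*(b) Let $\beta\in(0,1)$. If $n^{1/(1-\beta)}h_n\to\infty$, then $\alpha_n\to\alpha$ for every graph design whose gradient is $\beta$-Hölder on $\mathbb R^m$. Otherwise, for each $\varepsilon>0$ there is such a design with $\limsup\alpha_n\ge\bar\alpha-\varepsilon$.*

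### 3.3 Discussion

The results separate two statements that both hold under (d). The first is weak convergence of $(\tilde B,\tilde T)$ to a randomly labeled sample, as in BCR's Theorem 3.1. It needs no smoothness. The second is that the labels remain random conditional on the projections, on which BCR's proof of their Theorem 3.2 rests. It holds if and only if $\theta=0$. That argument therefore cannot be extended to the running example, although the $k$-means test is valid there when $d\ge3$.

The least favorable tests use the fine geometry of $\mathcal B$, and we do not suggest that a researcher would choose them. They mark the limit of any theorem that leaves the clustering rule unrestricted. A digitized border is a polygon and has $\theta=0$. However, (3.1) holds for every boundary and every sample size. A point $z$ is paired exactly when its mirror image $2B(z)-z$ lies on the other side at the same distance from $\mathcal B$. The number of unpaired selected observations is thus an observable counterpart of $N$.

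## 4 Conclusions and future research

For fixed $q$ and under BCR's remaining assumptions, relabeling tests are valid as a class exactly when $\mu$-almost every boundary point is touched by balls from both sides. When this fails, validity can still be obtained from exact $k$-means in three or more dimensions, or from noise of order $1/n$ in any dimension. We have not determined the largest size of the planar $k$-means test, and we have not studied power or diverging $q$.

## Appendix A: Proofs

We write $\|\cdot\|$ for the total variation norm of a signed measure, which is the $L^1$ norm of its density when one exists. The $N(0,h^2I_d)$ density is $\varphi_h$, and $\mathrm{Ber}$ is the uniform law on $\{0,1\}$. Constants $C$ may change between lines. For $0<u<\delta$, define measures on $\mathcal B$ by
$$\lambda_u^t(A)=u^{-1}P\big(Z\in\Omega_t,\ D(Z)\le u,\ B(Z)\in A\big).$$
Let $\bar\lambda_u^t$ be defined in the same way, with the added requirement that $Z$ be paired. Let $Q_u$ be the law of $(B(Z),T(Z))$ given $D(Z)\le u$.

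Let $u_n$ be the $(q+1)$th smallest of the $D(Z_i)$. The level sets of $D$ are Lebesgue null. Hence, given $u_n=u<\delta$, the selected observations are i.i.d. from the law of $Z$ given $D(Z)\le u$; see Kaufmann and Reiss (1992, Theorem 1) and the proof of BCR's Theorem 3.1. Lemma A.1 gives $P(D(Z)\le u)/u\to2\sigma(\mathcal B)$. Therefore
$$nu_n\ \text{ and }\ n\min_iD(Z_i)\ \text{ are bounded away from $0$ and $\infty$ in probability.}\tag{A.1}$$
In particular, limits as $n\to\infty$ can be computed under $Q_u^{\otimes q}$ as $u\downarrow0$.

### A.1 Proof of theorems

**Proof of Theorem 3.1.** Split $Q_u$ into its paired and unpaired parts. By Lemmas A.1 and A.2, the paired part converges in norm to $\mu|_{\{r>0\}}\otimes\mathrm{Ber}$, which has mass $1-\theta$. The mass of the unpaired part therefore tends to $\theta$. By (3.1), that part is concentrated on $\{(b,g(b)):r(b)<u\}$. Hence $\|Q_u-Q_u'\|\to0$, where
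$$Q_u'=\mu|_{\{r>0\}}\otimes\mathrm{Ber}+\theta R_u$$
and $R_u$ is a probability measure on that set. The last term is absent if $\theta=0$. Since $\|Q_u^{\otimes q}-Q_u'^{\otimes q}\|\le q\|Q_u-Q_u'\|$, we may work under $Q_u'^{\otimes q}$, uniformly in $\psi$.

*Part (a).* The number $N$ of draws from $R_u$ is $\mathrm{Bin}(q,\theta)$. Condition on their indices and on all $q$ locations. The label vector is then uniform on a set of $2^{q-N}$ elements. By (2.4), the conditional rejection probability is at most $\min\{1,2^N\alpha\}$. It equals $\alpha$ if $N=0$ and $\psi$ is exact.

To attain the bound, let $j(i)$ be the rank of $r(b_i)$ in increasing order, with ties broken by index. Define
$$S^*(b,t)=\sum_{i=1}^q2^{q-j(i)}\mathbf 1\{t_i\ne g(b_i)\},\qquad\psi^*(b,t)=\min\{1,(2^q\alpha-S^*(b,t))_+\}.$$
For each $b$, the map $S^*(b,\cdot)$ is a bijection onto $\{0,\dots,2^q-1\}$, so $\psi^*$ is exact.

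Since $\mu(0<r<u)\to0$, the draws from $R_u$ occupy the first $N$ ranks with probability tending to one. On this event, $S^*$ is conditionally uniform on $\{0,\dots,2^{q-N}-1\}$. The conditional rejection probability is then $2^{N-q}\min\{2^{q-N},2^q\alpha\}=\min\{1,2^N\alpha\}$. Its expectation exceeds $\alpha$ if and only if $\theta>0$.

*Part (b).* Let $M=\sum_i\mathbf 1\{\tilde T_i=g(\tilde B_i)\}$. Under $Q_u'^{\otimes q}$, we have $M\sim\mathrm{Bin}(q,(1+\theta)/2)$. If the cluster sizes are $q_0$ and $q_1$, then
$$M-q/2\le(\sqrt{q_0}+\sqrt{q_1})\,S\le\sqrt{2q}\,S.$$
By Hoeffding's inequality, the critical value is at most $\sqrt{\log(4/\alpha)/2}$. The first claim follows from the law of large numbers.

If $\theta=1$, the labels are constant within each cluster, so $S$ takes its largest possible value, $\frac12\max\{q_0,q_1\}^{1/2}$. Under uniform labels, this value has probability at most $2\cdot2^{1-\lceil q/2\rceil}\le\alpha$. It therefore exceeds the critical value. ∎

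**Proof of Theorem 3.2.** Suppose that $\gamma$ is differentiable at $x$. Comparing spheres with paraboloids shows that $r(x,\gamma(x))>0$ if and only if
$$\gamma(x+v)-\gamma(x)-\nabla\gamma(x)\cdot v=O(|v|^2)\quad\text{as }v\to0.\tag{A.2}$$

*Part (a).* By Fact B.4, (A.2) holds for almost every $x$. Since $\gamma$ is Lipschitz, the exceptional points of the graph are $\mathcal H$-null.

*Part (b).* We may take $m=1$. Choose a Schwartz function $\chi$ such that $\xi\mapsto\int\chi(v)e^{i\xi v}dv$ is supported in $(1/2,2)$ and equals $1$ at $\xi=1$. Then $\int\chi(v)\,dv=\int v\chi(v)\,dv=0$, and termwise integration gives
$$\int\big[\gamma(x+2^{-j}v)-\gamma(x)-2^{-j}v\gamma'(x)\big]\chi(v)\,dv=\tfrac12\,j\,4^{-j}e^{i2^jx}.$$
If (A.2) held at $x$, the quadratic bound would hold for all $v$, because $\gamma$ is bounded. The left side would then be $O(4^{-j})$, a contradiction. Thus $r\equiv0$, every $z\notin\mathcal B$ is unpaired, and (3.1) applies.

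*Part (c).* Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$, and equal to $1$ on $[2,\infty)$. For small $\epsilon>0$, the function $\zeta(\log|x|/\log\epsilon)$ equals $1$ near the origin and vanishes for $|x|\ge\epsilon$. Since $m\ge2p$, the $p$th power of the $L^p$ norm of its Hessian is at most
$$C|\log\epsilon|^{-p}\int_{\epsilon^2}^{\epsilon}s^{m-1-2p}\,ds\le C|\log\epsilon|^{1-p}\to0.$$
Choose $\epsilon_j\le4^{-j}$ for which this norm is at most $4^{-j}$, and let $\chi_j$ be the $\mathbb Z^m$-periodic extension of the resulting function.

Set $\gamma_j(x)=j\ell_j^2\chi_j(x/\ell_j)$, where $1/\ell_j$ is an integer so large that $\|\gamma_j\|_{C^1}\le2^{-j}$. On a unit cube, the Hessian of $\gamma_j$ has $L^p$ norm at most $j4^{-j}$. Hence $\gamma=\sum_j\gamma_j$ has the stated regularity.

By the Borel–Cantelli lemma, for almost every $x$ there is a $J$ such that $x\notin\operatorname{supp}\gamma_j$ for all $j>J$. At such an $x$, the value and gradient of $\gamma$ are those of the smooth function $\sum_{j\le J}\gamma_j$. For $j>J$, let $x+v$ be a nearest point of $\ell_j\mathbb Z^m$, so that $0<|v|^2\le m\ell_j^2$. All the $\gamma_i$ are nonnegative, so the left side of (A.2) is at least
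$$j\ell_j^2-C_J|v|^2\ge(j/m-C_J)|v|^2.$$
Thus (A.2) fails almost everywhere, and $\theta=1$. ∎

**Proof of Theorem 3.3.** Part (b) is proved in Appendix C. In part (a), the case $\theta=0$ follows from Theorem 3.1.

In the other cases, Lemma A.1 shows that $Q_u^{\otimes q}$ converges weakly to $(\mu\otimes\mathrm{Ber})^{\otimes q}$. For distinct partitions, $W_\pi-W_{\pi'}$ is a linear combination of the $|b_i-b_j|^2$ with some nonzero coefficient. Since $\mu\ll\mathcal H$, Lemma A.3 shows that it is nonzero $\mu^{\otimes q}$-almost everywhere. The optimal partitions are therefore unique and locally constant at almost every $b$.

It follows that the rejection functions of both tests are continuous almost everywhere under the limit law. Their expectations converge to those under $(\mu\otimes\mathrm{Ber})^{\otimes q}$, which are $\alpha$ and at most $\alpha$, respectively. ∎

**Proof of Theorem 3.4.** Let $\Delta(u,h)=\|(\lambda_u^1-\lambda_u^0)*\varphi_h\|$. Given $u_n=u$, consider the law of $(\tilde B_i^h,\tilde T_i)$ and the product of its first marginal with $\mathrm{Ber}$. Their difference has norm $\Delta(u,h_n)/(\lambda_u^0+\lambda_u^1)(\mathcal B)$. For the positive claims, it therefore suffices to show that $\Delta(u_n,h_n)\to0$ in probability.

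*Part 1: Sufficiency in (a).* By (A.1), for small $\tau>0$ the event $h_n\ge\tau u_n$ has probability close to one for all large $n$. The function $\Delta(u,\cdot)$ is nonincreasing, because further convolution cannot increase the norm. On that event, $\Delta(u_n,h_n)\le\Delta(u_n,\tau u_n)$, which tends to zero by Lemma A.1.

*Part 2: Sufficiency in (b).* Let $u\to0$ and $\omega:=uh^{\beta-1}\to0$. We show that $\|(\lambda_u^1-\sigma)*\varphi_h\|\to0$. The other side is symmetric, and (A.1) then gives the claim.

Put $\Gamma(x)=(x,\gamma(x))$, $J=(1+|\nabla\gamma|^2)^{1/2}$, $V=\nabla\gamma/J$, and $w=(f\circ\Gamma)J$. Then $\sigma$ is the image of $w\,dx$ under $\Gamma$. If $z=(x,y)\in\Omega_1$ has distance $s$ and projection $\Gamma(Y)$, the first-order condition gives
$$x=Y-sV(Y),\tag{A.3}$$
and $\partial D/\partial y=1/J(Y)$ almost everywhere. We can therefore use $(x,s)$ as coordinates. Writing $Y=Y_s(x)$, we have $dz=J(Y_s(x))\,dx\,ds$.

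As $s\to0$, $f(z)J(Y_s(x))\to w(x)$. Also, $\lambda_u^1(\mathcal B)\to\int w\,dx$ by Lemma A.1. By Scheffé's lemma, $\lambda_u^1$ is within $o(1)$ in norm of the average, over $s\in(0,u)$, of the images of $w\,dx$ under $\Gamma\circ Y_s$.

Let $V_h$ be a mollification of $V$ at scale $h$. Then $|V_h|\le1$, $|V_h-V|\le Ch^\beta$, and $|\nabla V_h|\le Ch^{\beta-1}$. For $s\le u$, the map $\Lambda_s=\mathrm{id}-sV_h$ has derivative within $C\omega$ of the identity, so it is eventually a diffeomorphism of $\mathbb R^m$. By (A.3), $|\Lambda_s(Y_s(x))-x|\le Cuh^\beta=C\omega h$. Hence
$$|\Gamma(Y_s(x))-\Gamma(\Lambda_s^{-1}(x))|\le C\omega h.$$

A shift of this size changes $\varphi_h$ by $O(\omega)$ in $L^1$. After convolution with $\varphi_h$, we may thus replace $Y_s$ with $\Lambda_s^{-1}$. The image of $w\,dx$ under $\Lambda_s^{-1}$ has density $(w\circ\Lambda_s)\det\nabla\Lambda_s$. Along any sequence with $s\le u$, this density converges to $w$ pointwise, and hence in $L^1$ by Scheffé's lemma. This proves the claim.

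*Part 3: Necessity.* Let $Z$ be standard normal, and let
$$\gamma(x)=\sum_ja_j\ell_j\cos(x_1/\ell_j),$$
with the following parameters.

- In case (a), choose $n_j\to\infty$ and positive $a_j\to0$ with $n_jh_{n_j}\le a_j^3$. Set $\ell_j=a_j^2/n_j$.
- In case (b), choose $n_j\to\infty$ with $n_j^{1/(1-\beta)}h_{n_j}\le C_0$ for some $C_0\ge1$. For a large constant $M$, set $\ell_j=Mn_j^{-1/(1-\beta)}$ and $a_j=M^2\ell_j^\beta$.

Then
$$\max\{h_{n_j}/\ell_j,\ n_j\ell_j/a_j\}\le\begin{cases}a_j&\text{in case (a)},\\ C_0/M&\text{in case (b)}.\end{cases}\tag{A.4}$$
In both cases, $a_j\to0$, $n_j\ell_j\to0$, and $a_j/\ell_j\to\infty$. Thin the sequence so that $\sum_ja_j\le1$, $\ell_{j+1}\le\ell_j/2$, and
$$\ell_j^2\sum_{i<j}a_i/\ell_i+\sum_{i>j}a_i\ell_i=o(a_j\ell_j).\tag{A.5}$$
Then $\gamma\in C^1$ and $|\nabla\gamma|\le1$. In case (b), $\nabla\gamma$ is $\beta$-Hölder, because $\sum_j\ell_j^\beta\min\{2,|v|/\ell_j\}\le C|v|^\beta$.

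Let a treated point have distance $s\ge c/n_j$ and projection $(Y,\gamma(Y))$, where $c>0$ is fixed. The graph lies below a tangent ball of radius $s$. Thus, with an absolute constant $C$,
$$\gamma(Y+v)\le\gamma(Y)+\nabla\gamma(Y)\cdot v+C|v|^2/s\qquad\text{for }|v|\le s/10.$$
Apply this bound at the two consecutive maxima of $\cos(x_1/\ell_j)$ that enclose $Y_1$, holding the other coordinates fixed. Take the convex combination that cancels the linear term. The $j$th summand of $\gamma$ contributes $a_j\ell_j(1-\cos(Y_1/\ell_j))$, and the others contribute $o(a_j\ell_j)$ by (A.5). Therefore
$$1-\cos(Y_1/\ell_j)\le\frac Cc\cdot\frac{n_j\ell_j}{a_j}+o(1).$$
For a control point, the same argument at the minima bounds $1+\cos(Y_1/\ell_j)$.

Since $|\nabla\gamma|\le1$, we have $P(D(Z)\le u)\le2u$. All observations thus have distance at least $c/n_j$ with probability at least $1-2c$. Choose $c$ small and then, in case (b), $M$ large. By (A.4), for all large $j$, the event
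$$\tilde T_i=\mathbf 1\{\cos(\tilde B_{i,1}^h/\ell_j)>0\}\quad\text{for all }i\le q$$
has probability at least $1-\varepsilon$ at sample size $n_j$. In case (a), its probability tends to one. The test that rejects with probability $\bar\alpha$ on this event, and never otherwise, satisfies (2.4). ∎

### A.2 Auxiliary results

**Lemma A.1.** *Under Assumption 3.1, for every $\tau>0$ and $t\in\{0,1\}$,*
$$\lim_{u\downarrow0}\|(\lambda_u^t-\sigma)*\varphi_{\tau u}\|=0.$$
*In particular, $\lambda_u^t(\mathcal B)\to\sigma(\mathcal B)$, and $\lambda_u^t\to\sigma$ weakly.*

**Proof.** *Part 1: Upper bound on the total mass.* Let $K\subset\mathbb R^d$ be compact. For $u<\epsilon$, every point of $K\cap\{D\le u\}$ is within distance $u$ of the compact set $\{b\in\mathcal B:\operatorname{dist}(b,K)\le\epsilon\}$. Apply Facts B.1 and B.3 to this set and let $\epsilon\downarrow0$. This gives
$$\limsup_{u\downarrow0}u^{-1}\mathcal L(K\cap\{D\le u\})\le2\mathcal H(K\cap\mathcal B).$$
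Let $\bar f$ be the upper semicontinuous envelope of $f\mathbf 1\{D\le\delta\}$. By (a), it equals $f$ on $\mathcal B$. Apply the display to $K=\{|z|\le R,\ \bar f\ge y\}$, and integrate over $y\in(0,\sup f]$ using the reverse Fatou lemma. Letting $R\to\infty$ and using (e), we obtain
$$\limsup_{u\downarrow0}(\lambda_u^0+\lambda_u^1)(\mathcal B)\le2\sigma(\mathcal B).\tag{A.6}$$

*Part 2: Rescaling at a boundary point.* Fix $b\in\mathcal B$ with $f(b)>0$ at which Fact B.2 holds. Such points have full $\sigma$-measure. Rescale space by $z\mapsto(z-b)/u$, and multiply the images of measures on $\mathcal B$ by $u^{-m}$. The rescaled sides converge in $L^1_{\rm loc}$ to the half-spaces bounded by a hyperplane $\Pi$. The rescaled $\sigma$ converges vaguely to $f(b)\mathcal H|_\Pi$.

Every limit point of the rescaled boundaries lies in $\Pi$. Otherwise, (c) would place a fixed volume of both sides in one of the half-spaces. Conversely, every ball centered on $\Pi$ eventually meets both rescaled sides, and hence the rescaled boundary. It follows that the rescaled distance and projection converge pointwise to the distance from $\Pi$ and the orthogonal projection onto $\Pi$.

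For continuous, compactly supported $\zeta$, the integral of $\zeta$ under the rescaled $\lambda_u^t$ equals
$$\int\zeta\Big(\frac{B(b+ux)-b}u\Big)\mathbf 1\{b+ux\in\Omega_t,\ D(b+ux)\le u\}\,f(b+ux)\,dx.$$
By bounded convergence, this tends to $f(b)\int_\Pi\zeta\,d\mathcal H$. Thus the rescaled $\lambda_u^t$ has the same vague limit as the rescaled $\sigma$.

*Part 3: Convergence in norm.* Let $F_u$ and $G_u$ be the densities of $\lambda_u^t*\varphi_{\tau u}$ and $\sigma*\varphi_{\tau u}$. For $b$ as in Part 2 and every $x\in\mathbb R^d$,
$$\liminf_{u\downarrow0}uF_u(b+ux)\ \ge\ f(b)\int_\Pi\varphi_\tau(x-y)\,d\mathcal H(y)\ =\ \lim_{u\downarrow0}uG_u(b+ux)\ >\ 0.$$
The equality uses the bound $\sigma(U(b,s))\le C_bs^m$ for all $s>0$ to control the Gaussian tails. That bound follows from the vague convergence and the finiteness of $\sigma$.

Hence the function $e_u=(1-F_u/G_u)_+$ satisfies $e_u(b+ux)\to0$. By Fubini's theorem and bounded convergence,
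$$\int(G_u-F_u)_+\,dz=\int G_ue_u\,dz=\iint\varphi_\tau(x)\,e_u(b+ux)\,dx\,d\sigma(b)\to0.$$
In particular, $\liminf\lambda_u^t(\mathcal B)\ge\sigma(\mathcal B)$ for both values of $t$. Together with (A.6), this gives $\lambda_u^t(\mathcal B)\to\sigma(\mathcal B)$. Therefore
$$\int|F_u-G_u|\,dz=2\int(G_u-F_u)_+\,dz+\lambda_u^t(\mathcal B)-\sigma(\mathcal B)\to0.$$
Convolution with $\varphi_{\tau u}$ changes integrals of bounded Lipschitz functions by $O(u)$, so weak convergence follows. ∎

**Lemma A.2.** *Under Assumption 3.1, $\|\bar\lambda_u^t-\sigma|_{\{r>0\}}\|\to0$ as $u\downarrow0$, for $t\in\{0,1\}$.*

**Proof.** Let $r(b)>0$. Balls touching $b$ from opposite sides are disjoint, and hence tangent to each other. There is therefore a unit vector $\nu(b)$ such that any touching ball of radius $s$ on side $t$ has center
$$\Phi_s(b)=b+(2t-1)s\,\nu(b).$$

Let $b,b'\in\{r\ge s\}$ have normals $\nu$ and $\nu'$. The balls $U(b+s\nu,s)$ and $U(b'-s\nu',s)$ are disjoint, and the same holds with the two points exchanged. Hence $|s(\nu+\nu')\pm(b-b')|\ge2s$. Adding the squares and using $|\nu+\nu'|^2=4-|\nu-\nu'|^2$ gives
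$$|\nu-\nu'|\le|b-b'|/s.\tag{A.7}$$

Since $|\nabla D|=1$ almost everywhere outside $\mathcal B$, the coarea formula gives
$$\bar\lambda_u^t(A)=\frac1u\int_0^u\int_{E_s(A)}f\,d\mathcal H\,ds,$$
where $E_s(A)$ is the set of paired $z\in\Omega_t$ with $D(z)=s$ and $B(z)\in A$. This set is contained in $\Phi_s(A\cap\{r\ge s\})$. By (A.7), $\Phi_s$ is $2$-Lipschitz on $\{r\ge s\}$. Consequently, for every $u<\delta$,
$$\bar\lambda_u^t(A)\le2^m(\sup f)\,\mathcal H(A\cap\{r>0\}).\tag{A.8}$$

Now fix $a,R>0$, and let $K=\{b\in\mathcal B:r(b)\ge a,\ |b|\le R\}$, which is compact. If $b\in K$ and $s<a$, then $b$ is the unique nearest boundary point of $\Phi_s(b)$. Thus $E_s(A)=\Phi_s(A)$ for $A\subseteq K$. By (A.7), $\Phi_s$ multiplies distances on $K$ by a factor between $1-s/a$ and $1+s/a$. It therefore multiplies $\mathcal H$ by a factor between the $m$th powers of these numbers. By (a), $f\circ\Phi_s\to f$ uniformly on $K$. Hence $\bar\lambda_u^t|_K\to\sigma|_K$ in norm.

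Finally, by (A.8), for $u<\min\{1,\delta\}$,
$$\bar\lambda_u^t(\mathcal B\setminus K)\le C\,\mathcal H(0<r<a,\ |b|\le R)+u^{-1}P(D(Z)\le u,\ |Z|>R-1).$$
Let $u\downarrow0$, then $a\downarrow0$, and then $R\to\infty$. The right side vanishes by (b) and (e), and so does $\sigma(\{r>0\}\setminus K)$. ∎

**Lemma A.3.** *Let $\mu_1,\dots,\mu_q$ be probability measures on $\mathbb R^d$, $d\ge2$, that vanish on affine subspaces of dimension $d-2$. Let $F(b)=\sum_{i<j}w_{ij}|b_i-b_j|^2$ with $w_{12}\ne0$. If $F=0$ with positive probability under $\bigotimes_i\mu_i$, then $d=2$, and there are perpendicular lines $L_1$ and $L_2$ with $\mu_1(L_1)\mu_2(L_2)>0$.*

**Proof.** By Fubini's theorem, we can fix $b_3,\dots,b_q$ so that $A=\{(x,y):F(x,y,b_3,\dots,b_q)=0\}$ has measure $a>0$ under $\mu_1\otimes\mu_2$. On $A$, the inner product $x\cdot y$ is a function of $x$ plus a function of $y$.

Draw $X_0,\dots,X_d$ from $\mu_1$ and $Y_0,\dots,Y_d$ from $\mu_2$, all independently. Two applications of Jensen's inequality show that all pairs $(X_i,Y_j)$ lie in $A$ with probability at least $a^{(d+1)^2}$. On that event,
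$$(X_i-X_0)\cdot(Y_j-Y_0)=0\quad\text{for all }i,j.$$
Almost surely, $X_0,\dots,X_{d-1}$ are affinely independent, and so are $Y_0,\dots,Y_{d-1}$. We obtain two orthogonal subspaces of dimension $d-1$. Thus $2(d-1)\le d$, which forces $d=2$.

On the same event, $X_2$ lies on the line through $X_0$ and $X_1$, $Y_2$ lies on the line through $Y_0$ and $Y_1$, and these lines are perpendicular. Conditioning on $(X_0,X_1,Y_0,Y_1)$ yields the required lines. ∎

## Appendix B: Results from geometric measure theory

Facts B.1 and B.2 hold under Assumption 3.1(b)–(c).

**Fact B.1** (BCR, Lemma A.3; Maggi, 2012, Theorem 15.9). The set $\{T=1\}$ has locally finite perimeter, and its reduced boundary equals $\mathcal B$ up to an $\mathcal H$-null set. In particular, $\mathcal B$ is countably $\mathcal H$-rectifiable. There is an $\eta>0$ such that $\mathcal H(\mathcal B\cap U(b,s))\ge\eta s^m$ for all $b\in\mathcal B$ and $s\in(0,1)$.

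**Fact B.2** (De Giorgi's theorem, combined with Fact B.1; Maggi, 2012, Theorems 15.5 and 15.9). For $\mathcal H$-almost every $b\in\mathcal B$, there is a hyperplane $\Pi$ through the origin with the following properties as $u\downarrow0$. The sets $(\Omega_t-b)/u$, $t=0,1$, converge in $L^1_{\rm loc}$ to the two half-spaces bounded by $\Pi$. The restriction of $\mathcal H$ to $(\mathcal B-b)/u$ converges vaguely to $\mathcal H|_\Pi$.

**Fact B.3** (Ambrosio, Fusco, and Pallara, 2000, Theorem 2.104). Let $K$ be compact and countably $\mathcal H$-rectifiable. Suppose that a Radon measure $\rho\ll\mathcal H$ satisfies $\rho(U(x,s))\ge\eta s^m$ for some $\eta>0$, all $x\in K$, and all $s\in(0,1)$. Then $\mathcal L(\operatorname{dist}(\cdot,K)\le u)/(2u)\to\mathcal H(K)$ as $u\downarrow0$.

**Fact B.4** (Calderón and Zygmund, 1961; see also Caffarelli, Crandall, Kocan, and Święch, 1996). A continuous function in $W^{2,p}_{\rm loc}(\mathbb R^m)$ with $p>\max\{1,m/2\}$ has a second-order Taylor expansion at almost every point.

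## Appendix C: The k-means test may be invalid in the plane

This appendix proves Theorem 3.3(b). The design makes two partitions tie in the limit with positive probability. The roughness of the boundary then breaks the tie in a way that depends on the labels.

**Part 1: The design.** Choose $a_1,\dots,a_4$ close to $1$ and algebraically independent over $\mathbb Q$, with $a_3<a_1$ and $a_2<a_4$. Let *sites* 1 to 4 be the open discs of small radius $\epsilon$ centered at $(a_1,0)$, $(0,a_2)$, $(-a_3,0)$, and $(0,-a_4)$. Let $f$ be a continuous density that is positive exactly on the sites. Set
$$T(x,y)=\mathbf 1\{x(y-\gamma(x))\ge0\},$$
where $\gamma$ vanishes outside $I=(a_1-\epsilon,a_1+\epsilon)$ and is constructed as follows.

Let $\chi$ be a smooth even function supported on $[-1,1]$, strictly decreasing on $[0,1]$, with $\chi(0)=1$. Put
$$\ell_j=2^{-j!},\qquad w_j=2^{-j}\ell_j,\qquad\eta_j=\ell_j^2/\ell_{j-1}^3=\ell_j^{2-3/j}.$$
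For $j=j_0,j_0+1,\dots$, add the level-$j$ bump $(-1)^{j+1}\eta_j\chi((x-x_0)/w_j)$ at each $x_0\in\ell_j\mathbb Z$ for which its support lies in $I$ and misses all earlier supports. Odd levels point up and even levels point down.

Since $\sum_j\eta_j/w_j^{1+\beta}<\infty$, the resulting function $\gamma$ is $C^{1,\beta}$ for all $\beta<1$. Take $j_0$ so large that $|\gamma'|\le1/2$ and the set $K$ of points of $I$ outside all supports has positive length. The boundary is the union of the vertical axis and the graph of $\gamma$, and Assumption 3.1 holds.

For a selected observation $(x,y)$ at site 1, let $b^\circ=(x,\gamma(x))$. At the other sites, let $b^\circ$ be its projection. Since $\gamma$ is $C^1$, we have $D(x,\gamma(x)+s)/|s|\to(1+\gamma'(x)^2)^{-1/2}$ uniformly on $I$ as $s\to0$. By Scheffé's lemma, $(b_i^\circ,\tilde T_i)_{i\le6}$ converges in total variation to $(\mu\otimes\mathrm{Ber})^{\otimes6}$. Moreover, $\tilde B_i-b_i^\circ\to0$ in probability.

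**Part 2: Ties in the limit.** Let $q_1,\dots,q_4$ be the numbers of selected points at the four sites. Call the configuration *collapsed* after each point has been moved to the center of its site. There are finitely many partitions and site assignments. For small $\epsilon$, every optimal partition is therefore also optimal for the collapsed configuration.

Suppose first that $k$ is at least the number of occupied sites. The collapsed optimum is zero, so no optimal cluster contains points from two sites. Two distinct optimal partitions must then differ on a pair of points at one site. No site contains pieces of $\mathcal B$ of positive length on two perpendicular lines. By Lemma A.3, applied conditionally on the site assignments, such a tie has probability zero.

Suppose next that $k$ is smaller than the number of occupied sites. At a collapsed optimum, each point is assigned to a nearest centroid. The centroids are distinct, since a redundant one could be relocated to lower the objective. No site is split: its center would be equidistant from two distinct centroids, and moving one of its points and recomputing the centroids would strictly lower the objective.

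If two partitions that do not split sites have equal collapsed objectives, then (2.2) and algebraic independence force equality of the coefficients of $a_i^2$, $a_1a_3$, and $a_2a_4$. Each occupied site thus has the same cluster size in both partitions, and each pair of opposite sites is joined in both or in neither. A site joined to a neighboring site in only one partition must then be joined to its other neighbor in the other partition, and these two neighbors must have equal counts. Applying this to both members of the pair shows that the partitions are
$$\pi^+=\{1\cup2,\ 3\cup4\}\qquad\text{and}\qquad\pi^-=\{1\cup4,\ 2\cup3\},$$
and that
$$(q_1,q_2,q_3,q_4)\in\{(2,1,2,1),\ (1,2,1,2)\}.\tag{C.1}$$

Under (C.1), these two partitions are indeed the collapsed optima for $k=2$. At $a_1=\dots=a_4=1$, the sum subtracted in (2.2) is $10/3$ for $\pi^\pm$ and at most $3$ for the other two-cluster partitions of the sites. For $k=3$, the optimum merges sites 2 and 3, at collapsed cost $\frac23(a_2^2+a_3^2)$.

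Let $v_l$ be the sum of the locations at site $l$. Under (C.1), equation (2.2) gives
$$W_{\pi^-}-W_{\pi^+}=\tfrac23(v_1-v_3)\cdot(v_2-v_4).$$
The vector $v_2-v_4$ points straight up, and $v_3$ is horizontal. Hence $\pi^+$ is chosen when the heights at site 1 have a positive sum, and $\pi^-$ when they have a negative sum.

Let $\mathcal E$ be the event that (C.1) holds and all $b_i^\circ$ at site 1 lie in $K\times\{0\}$. The level sets of $\gamma$ in $I\setminus K$ are countable. Thus, under the limit law, the only tie at $b^\circ$ is almost surely the one between $\pi^+$ and $\pi^-$ on $\mathcal E$. Apart from that choice, the partitions at $\tilde B$ and $b^\circ$ agree with probability tending to one.

**Part 3: How the tie is broken.** Let $j\to\infty$ through odd values, and take $n=\ell_{j-1}^{-2}$. Discard from $K$ the points within $\ell_{j-1}^{3/2}$ of an endpoint of $I$ or of a support of level below $j$. Discard also the points within $2\ell_{j+1}$ of a support of level $j$. The discarded length is $O(\ell_{j-1}^{1/2}+\ell_{j+1}/\ell_j)=o(1)$.

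Let $(x,s)$ be a selected observation with $x$ in the remaining set. By (A.1), $n|s|$ is bounded away from $0$ and $\infty$ in probability. There is a crest of height $\eta_j$ within $\ell_j$ of $x$, and a trough of depth $\eta_{j+1}$ within $\ell_{j+1}$ of $x$. The abscissa of the projection is within $|s|$ of $x$, so its height $y$ lies in $[-\eta_{j+1},\eta_j]$.

If $s>0$, comparison with the crest gives $(s-y)^2\le\ell_j^2+(s-\eta_j)^2$. Since $\eta_j=o(s)$ and $\ell_j^2/s=o(\eta_j)$, we obtain $y=\eta_j(1+o(1))$. If $s<0$, comparison with the trough gives $y=-\eta_{j+1}(1+o(1))$ in the same way.

Because $\eta_{j+1}=o(\eta_j)$, the following holds on $\mathcal E$, up to an event of vanishing probability. The algorithm selects $\pi^-$ if all observations at site 1 are controls, and it selects $\pi^+$ otherwise.

**Part 4: The rejection probability.** Outside $\mathcal E$, the limiting partitions do not depend on the labels, so the conditional rejection probability is $\alpha$.

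On $\mathcal E$, the clusters have sizes $6$, $3$, $2$, or $1$. The largest value of $2S$ is $\sqrt6$, attained by the two constant label vectors. Since $\sqrt3>4/\sqrt6>\sqrt2$, the next value is $\sqrt3$. It is attained by the other vectors that are constant on some cluster of size three. Direct counting gives the following numbers of label vectors with $2S=\sqrt3$.

| Partition at $k=2$ | Clusters of size three | All such vectors | Site 1 all control, $q_1=1$ | Site 1 all control, $q_1=2$ |
|---|---|---|---|---|
| $\pi^+$ | $1\cup2,\ 3\cup4,\ 2\cup3$ | 32 | 16 | 10 |
| $\pi^-$ | $1\cup4,\ 2\cup3$ | 26 | 13 | 9 |

Let $c=64\alpha-2\in(0,26)$. The randomized test rejects the two constant vectors. It rejects a vector with $2S=\sqrt3$ with probability $c/32$ under $\pi^+$, and with probability $c/26$ under $\pi^-$.

Always using $\pi^+$ would give rejection probability exactly $\alpha$. Switching to $\pi^-$ when site 1 contains only controls leaves this probability unchanged if $q_1=1$. If $q_1=2$, it raises the probability by
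$$\frac c{64}\Big(\frac9{26}-\frac{10}{32}\Big)=\frac{7c}{13312}.$$
Let $p^*>0$ be the limiting probability of $\mathcal E\cap\{q_1=2\}$. Along the chosen sample sizes,
$$E[\phi_n^{\rm r}]\to\alpha+\frac{7(64\alpha-2)}{13312}\,p^*>\alpha.\qquad∎$$
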